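# A projective splitting method that matches the best primal-dual weights up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the monotone inclusion $0\in B(z)+\sum_{i=1}^n G_i^*A_i(G_iz)$, assuming that it has a Kuhn–Tucker point and that resolvents are evaluated exactly. The complexity of primal-dual splitting depends on one primal weight and $n$ dual weights, whose best values depend on the unknown solution. We give a projective splitting method that selects the dual weights itself from a prescribed convex family. Its pointwise iteration-complexity is $\mathcal O(1/\varepsilon)$, and it is within a factor $\mathcal O(\log n\log\log n)$ of the bound for the best dual weights in the family. Suppose further that a local error bound holds for some weights, with the primal one in a given range $[1/L,L]$. Then $\mathcal O(\kappa\log(L/\varepsilon))$ iterations suffice, up to the same factor, where $\kappa$ accounts for the modulus and the radius of that bound. Neither $\kappa$ nor the weights have to be known. For the family defined by bounds on the norms $\|G_i\|$, an iteration is explicit and uses at most $2n+1$ resolvents. For a general family, it uses $\mathcal O(n\log n)$ resolvents and solves two convex programs in $n$ variables.

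**Keywords.** splitting algorithms; projective splitting; diagonal preconditioning; error bounds; maximal monotone operators; complexity.

**AMS Classification:** 47H05, 90C25, 90C60.

## 1 Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_n$ be real Hilbert spaces. We consider the problem of finding $z\in\mathcal X$ such that
$$0\in B(z)+\sum_{i=1}^nG_i^*A_i(G_iz),\tag{1}$$
where $B:\mathcal X\rightrightarrows\mathcal X$ and $A_i:\mathcal Y_i\rightrightarrows\mathcal Y_i$ are maximal monotone and $G_i:\mathcal X\to\mathcal Y_i$ is bounded and linear. When the operators are subdifferentials, (1) is the usual optimality condition for minimizing $g(z)+\sum_if_i(G_iz)$.

*Projective splitting* methods [9, 10, 14] use one resolvent of each operator to separate the current primal-dual point from the solution set. The stepsizes may change freely from one iteration to the next. For $n=1$, Machado [17] analyzed an inertial inexact version in which the second resolvent may use the output of the first. That work proves an $\mathcal O(1/\varepsilon^2)$ pointwise complexity bound in terms of the distance to the solution set in the unweighted product norm.

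The choice of this norm matters. Each variable can be given its own weight, and the distances and error-bound moduli that govern the complexity can change by large factors with these $n+1$ numbers. Once the weights are *given*, anchored and restarted primal-dual schemes attain bounds of order $1/\varepsilon$, and of order $\kappa\log(1/\varepsilon)$ under an error bound [4, 16]. In practice, the weights are computed from the linear operators alone [22], or adjusted from observed residuals, curvature or displacements [3, 12, 24]. We know of no result that compares the complexity of such rules with that of the best weights. A grid search would cost exponentially in $n$.

We show that the best weights can be matched without being known, at a logarithmic cost. Let $g_i\ge\|G_i\|$, let $(z^0,w^0)$ be the starting point, and let $(z^*,w^*)$ be any Kuhn–Tucker point. Our method finds $b\in B(x)$ and $a_i\in A_i(y_i)$ with $\|b+\sum_iG_i^*a_i\|\le\varepsilon_0$ and $\max_i\|y_i-G_ix\|/g_i\le\varepsilon_1$ in
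$$\mathcal O\left(\ell_n\Big(1+\frac{\|z^0-z^*\|}{\varepsilon_1}+\frac{\sum_ig_i\|w_i^0-w_i^*\|}{\varepsilon_0}\Big)\right)$$
iterations (Theorem 1). Here $\ell_n=\mathcal O(\log n\log\log n)$, and $\ell_1$ is a constant. The last numerator is the dual distance measured with the best dual weights. An outer loop then finds the primal weight within a given range. It matches the best local error bound over all $n+1$ weights, with the same factor $\ell_n$ (Theorem 2 and Corollary 1). Both results hold for any admissible convex family of dual weights, provided that two auxiliary convex programs over the family can be solved. The metric on $\mathcal X$ is always a multiple of the given one.

Guarantees relative to the best diagonal preconditioner are known in other settings. They include regret bounds [8], linear systems [13], and smooth strongly convex minimization with a loss of the square root of the dimension [15]. The online scaling of splitting methods in [25] is steered by an envelope of the objective function, and problem (1) has no objective.

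The analysis borrows several ideas. Norms defined by optimizing over weights appear in [18]. We smooth such a norm by interpolating it with a Hilbert norm, as in the theory of Banach lattices [21] and in the $\ell_1$ setting of mirror-prox [19]. Regularization was used to improve pointwise bounds in [2] and, with Bregman distances, in [11]. Gradually strengthening the regularization is an idea of [1]. The new step that makes these tools applicable to (1) is Proposition 1. It uses the sequential processing of [17] and the freedom in the stepsizes to obtain, from ordinary resolvents, one separator that is deep for all dual weights at once.

Section 2 introduces the weights and the norms. Section 3 presents the method and proves its general complexity bound. Section 4 treats error bounds and the primal weight. Section 5 gives an example in which our constant is smaller, by a factor of order $\sqrt n$, than the error-bound modulus of every fixed choice of weights.

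## 2 Mathematical preliminaries

### 2.1 Notation and basic results

Let $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$, $\mathcal E=\mathcal X\times\mathcal Y$ and $Gz=(G_1z,\dots,G_nz)$. We write $v\in\mathcal E$ as $(v_0,v')$, with $v'=(v_1,\dots,v_n)$. The operator
$$T(z,w)=\big(B(z)+G^*w\big)\times\prod_{i=1}^n\big(A_i^{-1}(w_i)-G_iz\big)$$
is maximal monotone, being the sum of a maximal monotone operator and a bounded skew one. Its zeros, the Kuhn–Tucker points, form the *extended solution set* $S_e$. **We assume throughout that $S_e\neq\emptyset$.**

A *certificate* is a pair $(u,v)$ with $v\in T(u)$. If $u=(x,a)$, this means that
$$v_0=b+G^*a,\qquad v_i=y_i-G_ix,\qquad\text{for some } b\in B(x),\ y_i\in A_i^{-1}(a_i).$$
For $n=1$, these are the two residuals of [17], without enlargements.

**Definition 1.** A compact convex set $W\subset\mathbb R^n_+$ is an *admissible family* if it contains a positive vector and $\sum_i\sigma_i\|G_iz\|^2\le\|z\|^2$ for all $\sigma\in W$ and $z\in\mathcal X$.

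Given positive numbers $g_i\ge\|G_i\|$, the *standard family* is
$$W_0=\Big\{\sigma\ge0:\ \sum_ig_i^2\sigma_i\le1\Big\}.$$
If no $G_i$ is zero, the largest admissible family is $\{\sigma\ge0:\|\sum_i\sigma_iG_i^*G_i\|\le1\}$. The two coincide when $G_i=I$ and $g_i=1$.

We fix an admissible family $W$. We also fix $\bar\sigma\in W$ such that
$$\sigma_i\le n\bar\sigma_i\qquad\forall\,\sigma\in W,\ i=1,\dots,n.\tag{2}$$
For instance, $\bar\sigma$ can be the average of $n$ points of $W$, the $i$-th of which maximizes the $i$-th coordinate. For $W_0$, this gives $\bar\sigma_i=1/(ng_i^2)$.

A *choice of weights* is a number $\tau>0$ together with a positive $\sigma\in W$. It corresponds to the primal stepsize $\tau$ and the dual stepsizes $\sigma_i/\tau$ of a diagonally preconditioned primal-dual method [22]. The associated residual and distance are
$$R_{\tau,\sigma}(v)^2=\tau^2\|v_0\|^2+\sum_i\sigma_i\|v_i\|^2,$$
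$$d_{\tau,\sigma}(z,w)^2=\min_{(z^*,w^*)\in S_e}\Big\{\|z-z^*\|^2+\tau^2\sum_i\frac{\|w_i-w_i^*\|^2}{\sigma_i}\Big\}.$$

To treat all $\sigma$ together, define $\|v'\|_W^2=\max_{\sigma\in W}\sum_i\sigma_i\|v_i\|^2$ and let $|\cdot|_W$ be the dual norm. For $W_0$, we have $\|v'\|_W=\max_i\|v_i\|/g_i$ and $|w|_W=\sum_ig_i\|w_i\|$. Set
$$R_\tau(v)^2=\tau^2\|v_0\|^2+\|v'\|_W^2,\qquad d_\tau(z,w)^2=\min_{(z^*,w^*)\in S_e}\big\{\|z-z^*\|^2+\tau^2|w-w^*|_W^2\big\}.$$
By the definition of $\|\cdot\|_W$ and the Cauchy–Schwarz inequality, every choice of weights satisfies
$$R_{\tau,\sigma}\le R_\tau,\qquad d_\tau\le d_{\tau,\sigma}.\tag{3}$$

Replacing $B$ and $A_i$ by $\tau B$ and $\tau A_i$ gives the *$\tau$-scaled problem*. A certificate $((x,a),v)$ of (1) corresponds to the certificate $((x,\tau a),(\tau v_0,v'))$ of that problem. Under this correspondence, $R_\tau$ and $d_\tau$ become $R_1$ and $d_1$. We abbreviate $R=R_1$.

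**Lemma 1.** *Let $A$ be maximal monotone, fix $\xi$ and $w$, and for $t>0$ put $e(t)=(I+A/t)^{-1}(\xi+w/t)-\xi$. Then $w-te(t)\in A(\xi+e(t))$ and*
$$\tfrac12\|e(t)\|\le\|e(2t)\|\le\|e(t)\|.$$

*Proof.* The inclusion is the definition of the resolvent. Monotonicity gives $\langle e(t)-e(2t),2e(2t)-e(t)\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|e(t)\|-\|e(2t)\|)(\|e(t)\|-2\|e(2t)\|)\le0$, which is the claim. □

### 2.2 A smooth norm for all weights

Put
$$q=2\log_2(2n),\qquad\beta=1-2/q,\qquad\ell_n=q\log q.$$
For $\theta\in\mathcal E$, define (with $0^0=1$)
$$|\theta|_*^2=\|\theta_0\|^2+\max_{\sigma\in W}\sum_i\sigma_i^\beta\bar\sigma_i^{1-\beta}\|\theta_i\|^2,\qquad\psi(\theta)=\tfrac12|\theta|_*^2.\tag{4}$$
Let $|\cdot|$ be the dual norm of $|\cdot|_*$. Given a maximizer $\sigma$ in (4), set
$$J\theta=\big(\theta_0,(\sigma_i^\beta\bar\sigma_i^{1-\beta}\theta_i)_{i=1}^n\big).$$
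For $W_0$ and $\theta'\ne0$, a maximizer is obtained by taking $g_i^2\sigma_i$ proportional to $(\|\theta_i\|/g_i)^q$, with sum one.

The vector $J\theta$ is a subgradient of $\psi$ at $\theta$. Hence $\langle J\theta,\theta\rangle=|\theta|_*^2$ and $|J\theta|=|\theta|_*$.

We use the two-point inequality of Bonami and Beckner [6, 7]: for $q\ge2$ and real $x,y$,
$$\big(\tfrac12\|x+y\|^q+\tfrac12\|x-y\|^q\big)^{2/q}\le\|x\|^2+(q-1)\|y\|^2.\tag{5}$$
It extends to vectors in a Hilbert space. Indeed, for fixed $\|x\|$ and $\|y\|$, the left-hand side is nondecreasing in $|\langle x,y\rangle|$, so it is largest for collinear vectors.

**Lemma 2.** *For all $\theta,\delta,(z,w)\in\mathcal E$, the following hold:*

(i) $|\theta|_*\le R(\theta)\le\sqrt2\,|\theta|_*$ *and* $|(z,w)|^2\le2(\|z\|^2+|w|_W^2)$;

(ii) $\psi(\theta+\delta)\le\psi(\theta)+\langle J\theta,\delta\rangle+q|\delta|_*^2$. *In particular, $J=\nabla\psi$.*

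*Proof.* By (2) and the arithmetic-geometric mean inequality,
$$n^{-2/q}\sigma_i\le\sigma_i^\beta\bar\sigma_i^{1-\beta}\le\beta\sigma_i+(1-\beta)\bar\sigma_i.$$
Since $n^{-2/q}\ge1/2$ and $W$ is convex, the first part of (i) follows. The second part follows by duality.

For (ii), let $\sigma^\pm$ be maximizers in (4) for $\theta\pm\delta$, and put $\sigma=(\sigma^++\sigma^-)/2\in W$. Hölder's inequality with exponents $1/\beta$ and $q/2$, followed by (5), gives
$$\tfrac12(\sigma_i^+)^\beta\|\theta_i+\delta_i\|^2+\tfrac12(\sigma_i^-)^\beta\|\theta_i-\delta_i\|^2\le\sigma_i^\beta\big(\|\theta_i\|^2+(q-1)\|\delta_i\|^2\big).$$
Multiply by $\bar\sigma_i^{1-\beta}$, sum over $i$, and add the parallelogram identity for the component in $\mathcal X$. This yields
$$\psi(\theta+\delta)+\psi(\theta-\delta)\le2\psi(\theta)+(q-1)|\delta|_*^2.$$
It remains to use $\psi(\theta-\delta)\ge\psi(\theta)-\langle J\theta,\delta\rangle$. □

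## 3 A projective splitting algorithm with self-selected weights

The basic step processes $B$ first. It then distributes the admissible stepsizes among the operators $A_i$ according to their current residuals.

**Algorithm 1.** Input: $p=(z,w)\in\mathcal E$.

1. Set $x=(I+B/2)^{-1}(z-G^*w/2)$ and $b=2(z-x)-G^*w$.

2. Let $e_i(t)=(I+A_i/t)^{-1}(G_ix+w_i/t)-G_ix$. For $k=0,1,\dots$, define
$$f_i(t)=\|e_i(2^k\bar\sigma_i)\|^2\quad\text{if}\quad(2^k-1)\bar\sigma_i\le t<(2^{k+1}-1)\bar\sigma_i.$$
Find a maximizer $\hat\sigma$ of $H(\sigma)=\sum_i\int_0^{\sigma_i}f_i(t)\,dt$ over $W$.

3. Let $k_i$ be the index of the interval in step 2 that contains $\hat\sigma_i$. Set
$$t_i=2^{k_i}\bar\sigma_i,\qquad v_i=e_i(t_i),\qquad a_i=w_i-t_iv_i,\qquad v_0=b+G^*a.$$
Return $u=(x,a)$ and $v$.

**Remark 1.**

(i) By Lemma 1, $(u,v)$ is a certificate. Hence $\langle v,\cdot-u\rangle\le0$ on $S_e$, and this affine function is the usual separator of projective splitting. For $n=1$, the two resolvent steps are those of [17, Algorithm 2], solved exactly, with $\alpha_k=1$, $\lambda_k=1/2$ and $\mu_k=1/t_1$. Because $x$ is computed first, the residual $v_i$ depends on no dual stepsize other than $t_i$.

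(ii) By Lemma 1, each $f_i$ is nonincreasing, so $H$ is concave and piecewise linear. By (2), only indices $k\le\log_2(n+1)$ matter. Step 2 therefore needs at most $1+\log_2(n+1)$ resolvents of each $A_i$, and these can be computed in parallel.

(iii) For $W_0$, step 2 is a fractional knapsack problem. It is solved by repeatedly filling the next interval of an operator for which the value $f_i/g_i^2$ on that interval is largest. An interval is evaluated only after the preceding one has been filled. Since $\sum_ik_i\le\sum_i(2^{k_i}-1)\le n$, at most $2n$ resolvents of the $A_i$ are used in total.

An *iteration* will mean one call of Algorithm 1 together with one evaluation of $J$.

**Proposition 1.** *The output of Algorithm 1 satisfies, with $\Phi=\langle v,p-u\rangle$,*
$$R(v)^2\le24\,\Phi,\qquad|p-u|^2\le8\,\Phi.\tag{6}$$

*Proof.* Put $D=\|z-x\|$ and $E^2=\sum_it_i\|v_i\|^2$. By construction,
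$$\hat\sigma_i\le2t_i,\qquad t_i\le\hat\sigma_i+\bar\sigma_i.\tag{7}$$

Extend $f_i$ to $t<0$ by the value $f_i(0)$, so that $H$ is finite and concave on $\mathbb R^n$. Since $\hat\sigma$ is optimal, $H$ has a supergradient $\xi$ at $\hat\sigma$ with $\langle\xi,\sigma-\hat\sigma\rangle\le0$ for all $\sigma\in W$. Each $\xi_i$ lies between $f_i(\hat\sigma_i)=\|v_i\|^2$ and the left limit of $f_i$ at $\hat\sigma_i$. By Lemma 1, that limit is at most $4\|v_i\|^2$. Hence, for every $\sigma\in W$,
$$\sum_i\sigma_i\|v_i\|^2\le\langle\xi,\sigma\rangle\le\langle\xi,\hat\sigma\rangle\le4\sum_i\hat\sigma_i\|v_i\|^2\le8E^2.$$
Thus $\|v'\|_W^2\le8E^2$.

Next, $w_i-a_i=t_iv_i$. The second inequality in (7) gives, for all $\theta'\in\mathcal Y$,
$$\langle w-a,\theta'\rangle\le E\Big(\sum_it_i\|\theta_i\|^2\Big)^{1/2}\le\sqrt2\,E\,\|\theta'\|_W.$$
So $|w-a|_W\le\sqrt2E$. Admissibility means that $\|G\zeta\|_W\le\|\zeta\|$ for all $\zeta\in\mathcal X$, and therefore $\|G^*(w-a)\|\le\sqrt2E$.

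Since $v_0=2(z-x)-G^*(w-a)$, we obtain
$$\Phi\ge2D^2-\sqrt2DE+E^2\ge D^2+\tfrac12E^2.$$
Finally, $R(v)^2\le(2D+\sqrt2E)^2+8E^2\le8D^2+12E^2$, and Lemma 2(i) gives $|p-u|^2\le2D^2+4E^2$. Both inequalities in (6) follow. □

### 3.1 Reducing the residual

We now move along the normals $v$ in the geometry given by $\psi$, while pulling the iterate toward a center. The pull is doubled at each stage. Let $h=1/(64q)$.

**Algorithm 2.** Input: a center $c_0\in\mathcal E$, a tolerance $\rho>0$, and a budget $S=2^N$ with $N\ge0$ an integer. For $k=0,\dots,N$:

1. Set $s_k=2^{-k}S$, $\ m_k=\lceil(s_k/h)\log(2q\cdot4^{k+4})\rceil$ and $\theta=0$.

2. Repeat $m_k$ times: apply Algorithm 1 at $p=c_k+J\theta$. If $R(v)\le\rho$, return $(u,v)$. Otherwise, set
$$\theta\leftarrow\theta-h\,(v+\theta/s_k).$$

3. Set $c_{k+1}=c_k+J\theta$.

If no certificate has been returned at the end, report failure.

Running Algorithm 2 *with weight $\tau$* means applying it to the $\tau$-scaled problem, with the center and the output transformed as in Section 2.1. A returned certificate then satisfies $R_\tau(v)\le\rho$.

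Each stage tracks the regularized solution described in the next lemma.

**Lemma 3.** *For $c\in\mathcal E$ and $s>0$, there is $\hat\theta\in\mathcal E$ such that $(\hat u,\hat v)=(c+J\hat\theta,-\hat\theta/s)$ is a certificate. Moreover, every certificate $(\tilde u,\tilde v)$ satisfies*
$$|\hat v|_*\le|\tilde v|_*+\frac2s\,|c-\tilde u|.\tag{8}$$

*Proof.* The conjugate $\psi^*=\frac12|\cdot|^2$ is continuous, and it is strongly convex by Lemma 2(ii). Hence $T+s^{-1}\partial\psi^*(\cdot-c)$ is maximal monotone and strongly monotone, so it has a zero $\hat u$ (see [5]). Choose $\hat\theta\in\partial\psi^*(\hat u-c)$ with $-\hat\theta/s\in T(\hat u)$. Then $\hat u=c+J\hat\theta$.

Write $V=|\hat v|_*$, $\tilde V=|\tilde v|_*$ and $\delta=|c-\tilde u|$. We have $\langle\hat v,J\hat\theta\rangle=-sV^2$ and $|J\hat\theta|=sV$. The monotonicity inequality $\langle\hat v-\tilde v,J\hat\theta+c-\tilde u\rangle\ge0$ therefore gives
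$$sV^2\le V\delta+\tilde V(sV+\delta).$$
If (8) were false, we would have $sV^2>sV\tilde V+2V\delta\ge sV\tilde V+V\delta+\tilde V\delta$, a contradiction. □

**Lemma 4.** *Consider a stage of Algorithm 2 with center $c$ and parameter $s\ge1$. Let $(\hat u,\hat v)$ be given by Lemma 3, and assume that $V:=|\hat v|_*\le\rho/64$. Then the following hold:*

(i) *if Algorithm 1, applied at $p$, returns $v$ with $R(v)>\rho$, then*
$$\langle v-\hat v,p-\hat u\rangle\ge R(v)^2/48;$$

(ii) *after $m$ updates of $\theta$,*
$$|c+J\theta-\hat u|^2\le2q\,e^{-hm/s}s^2V^2.$$

*Proof.* (i) Monotonicity gives $\langle v-\hat v,u-\hat u\rangle\ge0$. Hence
$$\langle v-\hat v,p-\hat u\rangle\ge\Phi-V|p-u|.$$
By (6), $V|p-u|\le R(v)|p-u|/64\le\sqrt{192}\,\Phi/64\le\Phi/2$. The claim follows from $\Phi\ge R(v)^2/24$.

(ii) Let
$$\Delta(\theta)=\psi(\theta)-\psi(\hat\theta)-\langle J\hat\theta,\theta-\hat\theta\rangle.$$
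With $p=c+J\theta$, we have $\nabla\Delta(\theta)=p-\hat u$. Also,
$$\Delta(0)=\tfrac12s^2V^2,\qquad\tfrac12\big(|\theta|_*-sV\big)^2\le\Delta(\theta)\le\langle p-\hat u,\theta-\hat\theta\rangle.\tag{9}$$
The lower bound follows from $\Delta(\theta)=\psi(\theta)+\psi(\hat\theta)-\langle J\hat\theta,\theta\rangle$. The upper bound follows from the convexity of $\Delta$ and $\Delta(\hat\theta)=0$.

Suppose that $\Delta(\theta)\le\Delta(0)$ and that an update takes place, so that $R(v)>\rho$. Then (9) gives $|\theta|_*\le2sV$. The direction $g=v+\theta/s$ therefore satisfies $|g|_*\le R(v)+2V\le\frac{33}{32}R(v)$. Writing $g=(v-\hat v)+(\theta-\hat\theta)/s$ and using (i) and (9), we get
$$\langle p-\hat u,g\rangle\ge\frac{R(v)^2}{48}+\frac{\Delta(\theta)}s.$$
By Lemma 2(ii) and $qh=1/64$,
$$\Delta(\theta-hg)\le\Big(1-\frac hs\Big)\Delta(\theta)-h\Big(\frac1{48}-\frac{(33/32)^2}{64}\Big)R(v)^2\le\Big(1-\frac hs\Big)\Delta(\theta).$$
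By induction, $\Delta(\theta)\le\frac12e^{-hm/s}s^2V^2$ after $m$ updates.

Finally, Lemma 2(ii) gives $0\le\Delta(\theta+\delta)\le\Delta(\theta)+\langle p-\hat u,\delta\rangle+q|\delta|_*^2$ for all $\delta$. Minimizing over $\delta$ yields $|p-\hat u|^2\le4q\,\Delta(\theta)$, which proves (ii). □

**Proposition 2.** *Algorithm 2 performs $\mathcal O(\ell_nS)$ iterations. When run with weight $\tau$, it returns a certificate with $R_\tau(v)\le\rho$ whenever*
$$S\ge320\,d_\tau(c_0)/\rho.\tag{10}$$

*Proof.* The number of iterations is at most
$$\sum_{k=0}^Nm_k\le N+1+64qS\sum_{k\ge0}2^{-k}\big(\log(2q)+(k+4)\log4\big)=\mathcal O(\ell_nS).$$

By scaling, we may take $\tau=1$. Assume (10), and suppose that the algorithm fails. Let $(\hat u_k,\hat v_k)$ be given by Lemma 3 for $c_k$ and $s_k$, and put $V_k=|\hat v_k|_*$. We claim that
$$V_k\le\frac{2\sqrt2\,d_1(c_0)}S\prod_{j<k}(1+2^{-j-2})\qquad(k=0,\dots,N).\tag{11}$$
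The product is at most $e^{1/2}$, so (10) and (11) imply $V_k\le5d_1(c_0)/S\le\rho/64$.

For $k=0$, (11) follows from Lemma 2(i) and (8), applied with $\tilde u\in S_e$ and $\tilde v=0$. Suppose that it holds for some $k<N$. Lemma 4(ii) and the choice of $m_k$ give
$$|c_{k+1}-\hat u_k|\le2^{-k-4}s_kV_k.$$
Apply (8) at stage $k+1$ with $(\tilde u,\tilde v)=(\hat u_k,\hat v_k)$. Since $s_{k+1}=s_k/2$, we obtain $V_{k+1}\le(1+2^{-k-2})V_k$. This proves (11).

In the last stage, $s_N=1$, so the first point $p=c_N$ satisfies $|p-\hat u_N|=V_N$. Its residual satisfies $R(v)>\rho\ge64V_N$. Lemma 4(i) then gives
$$\frac{R(v)^2}{48}\le\big(R(v)+V_N\big)V_N\le\frac{65}{4096}R(v)^2,$$
which is impossible. □

### 3.2 Complexity analysis

**Theorem 1.** *Let $p^0=(z^0,w^0)\in\mathcal E$ and $\varepsilon_0,\varepsilon_1>0$. Run Algorithm 2 from the center $p^0$, with weight $\varepsilon_1/\varepsilon_0$ and tolerance $\varepsilon_1$, for $S=1,2,4,\dots$ until it succeeds. The returned certificate satisfies*
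$$\|v_0\|\le\varepsilon_0\qquad\text{and}\qquad\sum_i\sigma_i\|v_i\|^2\le\varepsilon_1^2\quad\forall\,\sigma\in W.$$
*For every $(z^*,w^*)\in S_e$, the total number of iterations is*
$$\mathcal O\left(\ell_n\Big(1+\frac{\|z^0-z^*\|}{\varepsilon_1}+\frac{|w^0-w^*|_W}{\varepsilon_0}\Big)\right),\tag{12}$$
*with an absolute constant. Moreover, $|w^0-w^*|_W^2\le\sum_i\|w_i^0-w_i^*\|^2/\sigma_i$ for every positive $\sigma\in W$.*

*Proof.* With $\tau=\varepsilon_1/\varepsilon_0$, the inequality $R_\tau(v)\le\varepsilon_1$ implies both residual bounds. Furthermore,
$$d_\tau(p^0)/\varepsilon_1\le\|z^0-z^*\|/\varepsilon_1+|w^0-w^*|_W/\varepsilon_0.$$
By Proposition 2, the last budget used is at most $\max\{1,640\,d_\tau(p^0)/\varepsilon_1\}$. The budgets double, so their sum is less than twice the last one. This proves (12). The final assertion follows from the Cauchy–Schwarz inequality, as in (3). □

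**Remark 2.** For $W_0$, the dual distance in (12) is $\sum_ig_i\|w_i^0-w_i^*\|$. Among fixed weights, this value is attained by taking $\sigma_i$ proportional to $\|w_i^0-w_i^*\|/g_i$, which requires knowledge of the solution. The uniform weights $\bar\sigma$ give instead $(n\sum_ig_i^2\|w_i^0-w_i^*\|^2)^{1/2}$, which can be $\sqrt n$ times larger. For $n=1$, the order $1/\varepsilon$ cannot be improved by first-order methods that access $G$ through matrix-vector products [20].

## 4 Error bounds and the primal weight

In Theorem 1, the primal weight is dictated by the two tolerances. Under an error bound, a very different weight may be much better. The next algorithm searches for it in a range $[1/L,L]$. It keeps one bound for each of the two residuals. It tries to halve both, and relaxes one of them whenever the attempt fails.

**Algorithm 3.** Input: $p^0\in\mathcal E$, $\varepsilon>0$ and $L\ge1$.

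Apply Algorithm 1 at $p^0$ to obtain $(u^0,v^0)$, and put $r=R(v^0)$. If $r\le\varepsilon$, return $(u^0,v^0)$. Otherwise, set $M=\lceil\log_2(L^2r/\varepsilon)\rceil$.

For $S=1,2,4,\dots$ and, for each $S$, for $j=0,1$: set $(u,v)=(u^0,v^0)$ and $\rho_0=\rho_1=r$, and repeat the following $M$ times.

1. Run Algorithm 2 with weight $\rho_1/\rho_0$, tolerance $\rho_1/2$ and budget $S$, once from the center $p^0$ and once from the center $u$.

2. If either run returns a certificate, take it as the new $(u,v)$ and halve both $\rho_0$ and $\rho_1$. If now $\max\{\rho_0,\rho_1\}\le\varepsilon$, return $(u,v)$.

3. If both runs fail, double $\rho_j$.

**Theorem 2.** *Let $\tau\in[1/L,L]$ and $K\ge1$, and put $\varepsilon_\tau=\varepsilon\min\{1,\tau\}$. Assume that every certificate $(u,v)$ satisfies*
$$\min\{d_\tau(p^0),d_\tau(u)\}\le K\max\{R_\tau(v),\varepsilon_\tau\}.\tag{13}$$
*Then Algorithm 3, which uses neither $\tau$ nor $K$, returns a certificate with $\|v_0\|\le\varepsilon$ and $\|v'\|_W\le\varepsilon$ after*
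$$\mathcal O\left(\ell_nK\log\Big(2+\frac{L\,d_1(p^0)}\varepsilon\Big)\right)\tag{14}$$
*iterations, with an absolute constant.*

*Proof.* We may assume that $r>\varepsilon$. The current certificate always satisfies $\|v_0\|\le\rho_0$ and $\|v'\|_W\le\rho_1$. Hence any returned certificate has the required accuracy.

Let $S\ge2^{11}K$, and define
$$U_0=\tau\rho_0,\qquad U_1=\rho_1,\qquad U=\max\{U_0,U_1\}.$$
Consider the pass in which $j$ is an index with $U_j\le U_{1-j}$ initially. We show that the algorithm stops during this pass, if it has not stopped before.

As long as it has not stopped, $\max\{\rho_0,\rho_1\}>\varepsilon$, and so $U>\varepsilon_\tau$. Also, $R_\tau(v)\le\sqrt2\,U$. By (13), one of the two centers $c\in\{p^0,u\}$ satisfies $d_\tau(c)\le\sqrt2KU$. The weight used in step 1 is $\tau'=\tau U_1/U_0$, and $d_{\tau'}\le\max\{1,U_1/U_0\}\,d_\tau$. Therefore
$$\frac{d_{\tau'}(c)}{\rho_1/2}\le\frac{2\,d_\tau(c)}{\min\{U_0,U_1\}}\le\frac{2\sqrt2\,KU}{\min\{U_0,U_1\}}.$$
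If $\min\{U_0,U_1\}\ge U/2$, the right-hand side is at most $4\sqrt2K\le S/320$. In that case, step 1 succeeds by Proposition 2.

It follows by induction that $U_j\le U_{1-j}=U$ throughout the pass. Indeed, a success leaves the ratio $U/U_j$ unchanged. A failure can occur only when this ratio exceeds $2$, and it halves the ratio without changing $U$. The initial ratio is at most $L$, so there are at most $\lfloor\log_2L\rfloor$ failures.

Each success halves $U$, which starts at $r\max\{1,\tau\}$ and exceeds $\varepsilon_\tau$ until the algorithm stops. Since $\max\{1,\tau\}/\min\{1,\tau\}\le L$, the algorithm stops after at most $\lceil\log_2(Lr/\varepsilon)\rceil$ successes. The two counts add up to at most $M$, so it stops during this pass.

Thus only budgets $S\le2^{12}K$ are used. Each costs $\mathcal O(M\ell_nS)$ iterations, for a total of $\mathcal O(M\ell_nK)$. Finally, (6) and monotonicity give, for every $p^*\in S_e$,
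$$r^2\le24\langle v^0,p^0-u^0\rangle\le24\langle v^0,p^0-p^*\rangle.$$
Hence $r\le24\,d_1(p^0)$, and (14) follows. □

Condition (13) always holds with $\tau=1$ and $K=\max\{1,d_1(p^0)/\varepsilon\}$, so Algorithm 3 always terminates. An error bound in any weighted norm with $\tau\in[1/L,L]$ gives a better value of $K$ for small $\varepsilon$.

**Corollary 1.** *Suppose that there are weights $(\tau,\sigma)$ with $\tau\in[1/L,L]$, and constants $\kappa,\bar r>0$ and $\nu\in(0,1]$, such that*
$$d_{\tau,\sigma}(u)\le\kappa\,R_{\tau,\sigma}(v)^\nu\quad\text{for all certificates with }R_{\tau,\sigma}(v)\le\bar r.\tag{15}$$
*Then Algorithm 3 satisfies the conclusion of Theorem 2 with*
$$K=\max\Big\{1,\ \kappa\,\varepsilon_\tau^{\nu-1},\ \frac{d_{\tau,\sigma}(p^0)}{\bar r}\Big\}.$$
*In particular, for $\nu=1$, the number of iterations is*
$$\mathcal O\left(\ell_n\Big(1+\kappa+\frac{d_{\tau,\sigma}(p^0)}{\bar r}\Big)\log\Big(2+\frac{L\,d_1(p^0)}\varepsilon\Big)\right).$$

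*Proof.* If $R_\tau(v)\le\bar r$, then (3) and (15) give
$$d_\tau(u)\le\kappa R_\tau(v)^\nu\le\kappa\,\varepsilon_\tau^{\nu-1}\max\{R_\tau(v),\varepsilon_\tau\}.$$
Otherwise, $d_\tau(p^0)\le(d_{\tau,\sigma}(p^0)/\bar r)\,R_\tau(v)$. In both cases (13) holds. □

**Remark 3.**

(i) The run of Algorithm 3 does not depend on $(\tau,\sigma,\kappa,\bar r,\nu)$. The bound therefore holds for the best such tuple. No lower bound on the $\sigma_i$ is required, and the range of $\tau$ enters the bound for $\nu=1$ only through $\log L$.

(ii) In finite dimensions, if $B$ and the $A_i$ are polyhedral, then (15) holds with $\nu=1$ for every choice of weights and suitable $\kappa,\bar r$, by Robinson's theorem [23]. This covers linear programs, convex quadratic programs and the Lasso.

(iii) We do not know whether the factor $\ell_n$ is necessary. Nor do we know whether separate weights for several blocks of $z$ can also be matched at a polylogarithmic cost.

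## 5 An example

Condition (13) can be much weaker than (15), because the weights that suit one certificate need not suit another. Let $\mathcal X=\mathcal Y_i=\mathbb R^n$ and $G_i=I$. Take $W=W_0$ with $g_i=1$, which is the largest admissible family. Let $B$ be the normal cone of the ball $\{\|z\|\le2\}$, and let $A_i$ be the normal cone of the halfspace $\{z:z_i\le1\}$. Denote the coordinate vectors by $\mathbf e_i$.

**Proposition 3.** *For this problem, the following hold:*

(i) *if $p^0=(z^0,0)$ with $\|z^0\|\le2$, then (13) holds with $\tau=1$ and $K=4$;*

(ii) *for every choice of weights and every $\bar r>0$, the error bound (15) with $\nu=1$ requires $\kappa\ge\sqrt n$.*

*Proof.* (i) Every point $(z,0)$ with $z$ in the ball and in all the halfspaces belongs to $S_e$. In particular, $d_1(p^0)\le2$, and (13) holds when $R(v)>1/2$.

Now take a certificate with $R(v)\le1/2$, and put $t=\max_i\|v_i\|\le1/2$. Then $\|x\|\le2$ and $x_i\le1+t$ for all $i$. Hence $(x/(1+t),0)\in S_e$, and $\|x-x/(1+t)\|\le2t$.

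Moreover, $a_i=\alpha_i\mathbf e_i$ with $\alpha_i\ge0$. If $\alpha_i>0$, the $i$-th coordinate of $y_i$ equals $1$, so $x_i\ge1-t\ge1/2$. Since $\langle b,x\rangle\ge0$, we get
$$\tfrac12\sum_i\alpha_i\le\langle v_0,x\rangle\le2\|v_0\|.$$
Thus $|a|_W\le4\|v_0\|$ and $d_1(u)\le4R(v)$.

(ii) Since $\sum_i\sigma_i\le1$, some $\sigma_i$ is at most $1/n$. For $0<t<1$, take $x=(1+t)\mathbf e_i$, $b=0$, $a=0$, $y_i=\mathbf e_i$ and $y_j=x$ for $j\ne i$. This is a certificate with $R_{\tau,\sigma}(v)=t\sqrt{\sigma_i}\le t/\sqrt n$ and $d_{\tau,\sigma}(u)\ge t$. Taking $t$ small enough that $R_{\tau,\sigma}(v)\le\bar r$ proves the claim. □

On this problem, Algorithm 3 with $L=1$ needs $\mathcal O(\ell_n\log(2+1/\varepsilon))$ iterations from the starting points in (i). A bound of the form $\kappa\log(1/\varepsilon)$ based on fixed weights is at least $\sqrt n\log(1/\varepsilon)$.
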